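# Towards a Short Proof of Momentum Acceleration in River-Valley Loss Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

A river-valley loss landscape has a flat, slowly turning curve of low loss (the river) between steep walls. Lu et al. (2026) proved that heavy-ball momentum follows the river at a speed proportional to the learning rate, for learning rates up to nearly $(1+\beta)/(1-\beta)$ times the limit of gradient descent. Their argument combines a four-part induction, time-varying Lyapunov matrices, and a nonlinear projection onto the river. This work gives a short, self-contained proof that uses none of these. We expand all past gradients around the current point of the river. In this fixed frame, the sharp coordinates obey a constant-coefficient recursion and are bounded by one geometric series, while the flat coordinate determines the next point of the river. The proof recovers the theorem at full strength, with fewer conditions on the learning rate and the momentum parameter and with smaller error bounds.

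## 1 Introduction

The stabilizing effect of heavy-ball momentum (Polyak, 1964) is easy to see on a convex quadratic with largest curvature $\gamma_{\max}$. Gradient descent (GD) is stable for learning rates below $2/\gamma_{\max}$. Averaging the gradients with momentum parameter $\beta$ multiplies this threshold by $(1+\beta)/(1-\beta)$. To prove it, one locates the roots of a polynomial of degree two.

The river-valley model of Wen et al. (2025) describes a non-convex situation motivated by language model pretraining. The loss decreases slowly along a curve and rises steeply away from it, and the Hessian eigenspaces rotate along the way. Lu et al. (2026) showed that the quadratic threshold survives in this model to leading order. Below it, the iterates stay near the river, and each step advances the gradient flow on the river by a time close to the learning rate. Much of their proof is spent following the rotating eigenspaces from one iterate to the next. This suggests a question:

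> *Can river tracking be deduced directly from the quadratic case, without following the rotating eigenspaces?*

### 1.1 Our Contributions

**A short proof of river tracking.** We answer the question affirmatively. Theorem 4.1 contains the formal version of the main theorem of Lu et al. (2026), including its constants. The proof is one induction (Lemma 5.3), supported by an estimate on the river (Lemma 5.1) and an estimate for a fixed quadratic (Lemma 5.2). All three are proved here from calculus and linear algebra, and no lemma from earlier work is assumed.

**Technical contributions.** Two choices shorten the argument. First, at each step we analyze the *entire past* in the eigenspaces of the *current* Hessian. Rotation of the eigenspaces and drift of the eigenvalues then become part of one Taylor remainder. Second, we construct the comparison point on the river inside the induction, by the intermediate value theorem. The induction therefore controls the distance and the speed directly, and no projection map is needed.

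**Sharper conclusions.** The same proof removes the lower bound on the learning rate and the other auxiliary restrictions on $(\eta,\beta)$. It also improves both error bounds (Section 4.2) and covers vanilla GD (Remark 5.4).

**Paper outline.** Section 2 fixes the setting, and Section 3 reviews the known theorem. Section 4 states our version. Section 5 explains the argument and states the three lemmas. Complete proofs are in Appendices A and B.

### 1.2 Related Works

**River-valley loss landscape.** Wen et al. (2025) introduced the model and the reference flow, and proved river tracking for GD. The closest work is Lu et al. (2026), which contains the only earlier proof of the momentum theorem that we know of. From these papers we keep the flat–sharp decomposition and the idea of measuring errors relative to the gradient norm. The angle estimate behind Lemma 5.1 is a version of Lemma C.10 of Wen et al. (2025), and our time shift $T_0$ is chosen as in Lu et al. (2026). Shen et al. (2026) apply the river-valley picture to the Muon optimizer.

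**Theoretical analysis of momentum.** Stability of every quadratic model does not by itself prevent heavy-ball iterates from cycling (Lessard et al., 2016). Liu et al. (2026) use an energy function and Hessian regularity to exclude this near a strongly convex minimizer. Kovachki and Stuart (2021) relate momentum to gradient flow through an invariant manifold when the learning rate is small. Wang et al. (2021) write heavy-ball dynamics as a fixed linear recursion plus a residual. Lemma 5.2 is a standard estimate of that kind. Their matrix is fixed at initialization, whereas ours is chosen again at every step.

**Freezing and shadowing.** Both of our devices are classical elsewhere. Slowly varying difference equations can be treated by time-varying Lyapunov matrices (Desoer, 1970), or by freezing the coefficients and applying variation of constants (Gil' and Medina, 2002; Medina and Gil', 2007). The proof of Lu et al. (2026) is of the first type, and ours is of the second. Matching a discrete sequence to a flow through transversal hyperplanes is standard in shadowing theory (Coomes et al., 1995). Our contribution is to combine the two in the river-valley setting.

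## 2 Preliminaries

**Notations.** The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices and trilinear forms. A symmetric matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and $v_d$ is a unit eigenvector for $\lambda_d$. Derivatives of $v_d$ refer to a local smooth choice of sign. The ball with center $w$ and radius $r$ is $\mathcal B(w,r)$.

### 2.1 River-Valley Loss Landscape: Setting and Assumptions

Let $L:\mathbb R^d\to\mathbb R$ be smooth. We work under the two assumptions of Lu et al. (2026).

**Assumption 2.1 (The river).** There is a one-dimensional submanifold $\mathcal M\subset\mathbb R^d$ on which $\nabla L/\|\nabla L\|=v_d(\nabla^2L)$.

**Assumption 2.2 (Regularity near the river).** There are an open set $\mathcal U\supset\mathcal M$ and nonnegative constants $\gamma_{\rm flat},\gamma,\gamma_{\max},g_{\max},\kappa$ with the following properties.

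1. **Size of $\mathcal U$.** We have $\|\nabla L\|\le g_{\max}$ on $\mathcal U$, and $\mathcal B(w,6g_{\max}/\gamma)\subset\mathcal U$ for every $w\in\mathcal M$.
2. **Eigen-gap.** The constants satisfy
$$\kappa\gamma\le\gamma_{\rm flat}\le\kappa^{1/2}\gamma_{\max},\qquad \kappa^{1/32}\gamma_{\max}\le\gamma\le\gamma_{\max}/200 .$$
On $\mathcal U$, the Hessian has $\lambda_1\le\gamma_{\max}$, $\lambda_{d-1}>\gamma+4\gamma_{\rm flat}$ and $|\lambda_d|<\gamma_{\rm flat}$.
3. **Slow spinning.** On $\mathcal U$, we have $\|\nabla (v_d(\nabla^2L))\|\le\kappa\gamma/(2g_{\max})$ and $\|\nabla^3L\|\le\kappa\gamma^2/(2g_{\max})$.
4. **Uniqueness.** Every point of $\mathcal U$ at which $\nabla L$ aligns with $v_d(\nabla^2L)$ belongs to $\mathcal M$.

These conditions force all five constants to be positive. We call $v_d$ the *flat* direction and its orthogonal complement the *sharp* directions.

**Reference flow.** Fix $w_0\in\mathcal M$, and let $P_{\mathcal M}(x)$ be the orthogonal projection onto the tangent line of $\mathcal M$ at $x$. Progress along the river is measured by the flow
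$$\dot x(t)=-P_{\mathcal M}(x(t))\nabla L(x(t)),\qquad x(0)=w_0. \tag{1}$$
Along this flow we write
$$\rho(t):=\|\nabla L(x(t))\|,\qquad v(t):=\nabla L(x(t))/\rho(t),\qquad Q(t):=I-v(t)v(t)^\top .$$

### 2.2 The Heavy-Ball Iteration

With learning rate $\eta>0$ and momentum parameter $\beta\in[0,1)$, the algorithm is
$$m_{k+1}=\beta m_k+(1-\beta)\nabla L(w_k),\qquad w_{k+1}=w_k-\eta m_{k+1}. \tag{GD-M}$$
It always starts from $w_0\in\mathcal M$ and $m_0=0$. Put $h:=(1-\beta)\eta$ and $w_{-1}:=w_0$. Then
$$w_{k+1}=(1+\beta)w_k-\beta w_{k-1}-h\nabla L(w_k),\qquad k\ge0. \tag{2}$$
For $\beta>0$, the initial transient ends at
$$k_\star:=\max\left\{0,\left\lceil\frac{\log(\beta\eta\gamma_{\rm flat}/(1-\beta))}{\log\beta}\right\rceil\right\}.$$

## 3 Review: What Is Known for GD with Momentum?

The known result involves the constants
$$\mathsf B(\beta)=\frac{4}{1-\beta}\left(\frac{16}{(1-\beta)^3}+6\right)^{1/2}\left(\frac{10}{1-\beta}+1\right),\qquad \mathsf C(\beta)=1+5\,\frac{1+\beta}{1-\beta},$$
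and the interval
$$\mathcal I_1=\left(\frac{\kappa^{1/32}}{\gamma_{\max}},\ \frac{2(1+\beta)-\kappa^{1/16}}{(1-\beta)\gamma_{\max}}\right).$$
Its hypotheses also involve a quantity $\varsigma(\beta)$ and three more intervals $\mathcal I_2,\mathcal I_3,\mathcal I_4$. We omit their definitions because we will drop these hypotheses.

**Theorem 3.1 (Lu et al., 2026, Theorem C.1).** *Under Assumptions 2.1 and 2.2, let $0<\beta\le\min\{0.99,1-\varsigma(\beta)\}$ and $\eta\in\mathcal I_1\cap\mathcal I_2\cap\mathcal I_3\cap\mathcal I_4$. There are a shift $T_0$ and times $T(k)$ such that, for all $k\ge k_\star$,*
$$\|x(T_0+T(k))-w_k\|\le12\,\mathsf B(\beta)\,\kappa^{3/4}\,\frac{g_{\max}}\gamma,\qquad |T(k)-\eta k|\le\epsilon(\beta)\,\eta\,(k-k_\star),$$
*where*
$$\epsilon(\beta)=9\kappa+\left(6(1+6\mathsf C(\beta))+4+\frac{100\beta\,\mathsf C(\beta)}{1-\beta}\right)\eta\gamma_{\rm flat}+o(\kappa+\eta\gamma_{\rm flat}).$$

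The original proof splits the gradient and the momentum in the Hessian eigenspaces at each iterate. It solves a Lyapunov equation for each sharp eigenvalue and bounds the change of the solution between iterates. It then closes four coupled induction conditions and extends them to the segments between iterates. Finally, it projects the interpolated path onto the river through the limit of an auxiliary ODE, and differentiates that projection. Its geometric input comes from seven lemmas of Wen et al. (2025).

## 4 A Direct Analysis of GD with Momentum in River-Valley

### 4.1 Main Theory

**Theorem 4.1 (GD-momentum tracks the river).** *Under Assumptions 2.1 and 2.2, let*
$$0<\beta\le0.99,\qquad 0<\eta\le\frac{2(1+\beta)-\kappa^{1/16}}{(1-\beta)\gamma_{\max}}. \tag{3}$$
*There are a shift $T_0$ and times $T(k)$ such that the following hold for all $k\ge k_\star$.*

1. *Distance to the river:*
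$$\|x(T_0+T(k))-w_k\|\le\kappa^{13/16}\,\frac{g_{\max}}{\gamma}.$$
2. *Speed along the river:*
$$|T(k)-\eta k|\le\left(\kappa+\frac{15\,\eta\gamma_{\rm flat}}{1-\beta}\right)\eta\,(k-k_\star).$$

The proof is outlined in Section 5 and given in Appendix A.

### 4.2 Comparison with Theorem 3.1

Theorem 4.1 implies Theorem 3.1, as the following comparison shows.

**Range of parameters.** The conditions $0<\beta\le0.99$ and $\eta\in\mathcal I_1$ already imply (3). Since (3) allows arbitrarily small $\eta$, it also covers the range in the informal statement of Lu et al. (2026, Section 4).

**Distance.** We have $\kappa<1$ and $\mathsf B(\beta)\ge1$, so $\kappa^{13/16}\le12\,\mathsf B(\beta)\kappa^{3/4}$.

**Speed.** We have $\mathsf C(\beta)\ge6/(1-\beta)$, so the explicit part of $\epsilon(\beta)$ is at least $9\kappa+216\,\eta\gamma_{\rm flat}/(1-\beta)$. Our coefficient is at most one ninth of this and has no asymptotic remainder.

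## 5 Proof Outline and Key Lemmas

Assumptions 2.1 and 2.2 are in force from now on.

**Stability margin and error levels.** The sharp directions will forget their past at the rate
$$\delta:=\min\left\{\eta\gamma,\ \ \frac{2(1+\beta)}{1-\beta}-\eta\gamma_{\max},\ \ \frac{1-\beta}{4}\right\}.$$
When $\delta>0$, define
$$R:=\frac{\eta\gamma}{\delta}\ge1,\qquad \theta:=120\,\kappa R^3,\qquad \xi:=\frac{14\,\eta\gamma_{\rm flat}+7\kappa\theta}{1-\beta}. \tag{4}$$
The number $\theta$ will measure the error in position, and $\xi$ the error in speed.

### 5.1 Proof Outline

Suppose that $w_0,\dots,w_k$ have been matched with nearby river points $x(t_0),\dots,x(t_k)$. We match $w_{k+1}$ in three steps.

1. Expand every past gradient around the single point $x(t_k)$. For the iterate $n$ steps in the past, the remainder is $\kappa\rho(t_k)$ times a factor that grows slowly with $n$.
2. Choose $t_{k+1}$ so that $w_{k+1}-x(t_{k+1})$ is orthogonal to $v(t_k)$. The increments $\Delta_k=t_k-t_{k-1}$ then satisfy $\Delta_{k+1}\approx\beta\Delta_k+(1-\beta)\eta$, so they settle near $\eta$.
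3. Project (2) by the fixed matrix $Q(t_k)$. This gives heavy-ball dynamics on one strongly convex quadratic, forced by the remainders from step 1. Its memory decays like $(1-\delta)^n$, faster than the remainders grow. Summing over $n$ bounds $\|w_{k+1}-x(t_{k+1})\|$.

### 5.2 Key Lemmas

**The river changes slowly.** The first lemma concerns only the reference flow. It is proved in Appendix B.1.

**Lemma 5.1 (Slow variation along the river).** *The flow (1) exists for all $t\ge0$. For all $s,t\ge0$:*

(a) $\|\dot x(t)\|\le\rho(t)$, $\ |\dot\rho(t)|\le\gamma_{\rm flat}\,\rho(t)$, *and* $\|v(t)-v(s)\|\le\frac{\kappa\gamma}2|t-s|$;

(b) $\|Q(s)\dot x(t)\|\le\left(\frac\kappa2+\frac{\kappa\gamma}2|t-s|\right)\rho(t)$;

(c) $|\langle v(s),\dot x(t)\rangle+\rho(t)|\le\left(\frac{\kappa^2}4+\frac{\kappa\gamma}2|t-s|\right)\rho(t)$.

**A fixed quadratic forgets its past.** The second lemma is the source of the factor $(1+\beta)/(1-\beta)$. It is proved in Appendix B.2.

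**Lemma 5.2 (Forced heavy-ball recursion).** *Let $\delta>0$, and let $H$ be a symmetric operator on a Euclidean space with spectrum in $[\gamma,\gamma_{\max}]$. Suppose that a bounded sequence $(y_j)_{j\le k+1}$ satisfies*
$$y_{j+1}=(1+\beta)y_j-\beta y_{j-1}-h(Hy_j+f_j)\qquad\text{for all integers } j\le k. \tag{5}$$
*Then*
$$\|y_{k+1}\|\le4\eta\sum_{n\ge0}(1-\delta)^n\|f_{k-n}\|.$$

**The iterates follow the reference flow.** The third lemma carries out the outline. It is proved in Appendix A.2.

**Lemma 5.3 (Step-by-step tracking).** *Let $\beta\in[0,1)$ and $\eta>0$ satisfy*
$$4\eta\gamma_{\rm flat}\le\delta,\qquad\theta\le1,\qquad\xi\le1. \tag{6}$$
*There are times $0=t_0\le t_1\le\cdots$ such that, for all $k\ge1$,*
$$\|w_k-x(t_k)\|\le\frac{\theta\rho(t_k)}\gamma,\qquad\big|t_k-t_{k-1}-(1-\beta^k)\eta\big|\le\xi\eta. \tag{7}$$

Theorem 4.1 follows by checking (6) and summing the increments; see Appendix A.1.

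**Remark 5.4 (Vanilla GD).** For $\beta=0$ and $\eta\le1.9/\gamma_{\max}$, Assumption 2.2(2) gives $\delta=\eta\gamma$ and (6). Lemma 5.3 then yields
$$\|w_k-x(t_k)\|\le120\,\kappa\, g_{\max}/\gamma,\qquad |t_k-\eta k|\le(14\,\eta\gamma_{\rm flat}+840\,\kappa^2)\,\eta k .$$
This recovers the GD theorem in Appendix E of Lu et al. (2026).

## 6 Conclusions

River tracking by heavy-ball momentum reduces to the stability of a fixed quadratic. The sharp coordinates forget their past before the landscape has changed appreciably, so one Taylor expansion at the current river point controls the next iterate. The algorithm enters the sharp estimate only through the decay of its linear response. It would be interesting to apply the same argument to other momentum schemes.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Theorem 4.1

**Step 1: Check the conditions (6).** Let $\sigma:=\kappa^{1/16}$. Assumption 2.2(2) gives $\sigma\le200^{-2}$. Since $\beta\le0.99$, it follows that $4/(1-\beta)^2\le1/\sigma$. By (3),
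$$\eta\gamma\le\frac{\eta\gamma_{\max}}{200}\le\frac1{50(1-\beta)},\qquad\frac{2(1+\beta)}{1-\beta}-\eta\gamma_{\max}\ge\frac\sigma{1-\beta}.$$
Hence $\delta>0$, and
$$R\le\max\left\{1,\ \frac1{50\sigma},\ \frac4{50(1-\beta)^2}\right\}=\frac1{50\sigma}.$$
Assumption 2.2(2) and (3) also give $\gamma_{\rm flat}/\gamma\le\kappa^{15/32}$ and $\eta\gamma_{\rm flat}\le400\sigma^8$. Therefore
$$\frac{4\eta\gamma_{\rm flat}}\delta=\frac{4R\gamma_{\rm flat}}\gamma\le\kappa^{13/32}<1,\qquad\theta\le\frac{\kappa^{13/16}}{1000}<1,\qquad\xi\le\kappa+\frac{14\,\eta\gamma_{\rm flat}}{1-\beta}<1.$$

**Step 2: Sum the increments.** Take the times $t_k$ from Lemma 5.3, and set
$$T_0:=t_{k_\star}-\eta k_\star,\qquad T(k):=t_k-T_0.$$
The distance bound follows from (7) and $\rho\le g_{\max}$. For $j\ge k_\star$, the definition of $k_\star$ gives $\beta^j\le\eta\gamma_{\rm flat}/(1-\beta)$. Thus
$$|T(k)-\eta k|\le\sum_{j=k_\star+1}^k|t_j-t_{j-1}-\eta|\le\sum_{j=k_\star+1}^k(\xi+\beta^j)\eta\le\left(\kappa+\frac{15\,\eta\gamma_{\rm flat}}{1-\beta}\right)\eta\,(k-k_\star).\qquad\blacksquare$$

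### A.2 Proof of Lemma 5.3

**Induction hypothesis.** Set $w_j:=w_0$ and $t_j:=0$ for $j\le0$. Once $t_j$ is defined, let $x_j,v_j,\rho_j$ be the values of $x,v,\rho$ at $t_j$, and put
$$\Delta_j:=t_j-t_{j-1},\qquad e_j:=w_j-x_j.$$
We construct the times so that
$$0\le\Delta_j\le2\eta,\qquad e_j\perp v_{j-1},\qquad\|e_j\|\le\theta\rho_j/\gamma. \tag{8}$$
This holds trivially for $j\le0$. Fix $k\ge0$, assume (8) for all $j\le k$, and freeze
$$v:=v_k,\qquad Q:=Q(t_k),\qquad H:=\nabla^2L(x_k).$$
Then $Hv=\lambda v$ with $|\lambda|<\gamma_{\rm flat}$, and $H$ commutes with $Q$.

By Lemma 5.1(a) and (6),
$$\rho(t)\le e^{\delta n/2}\rho(s)\qquad\text{whenever }|t-s|\le2\eta n. \tag{9}$$
For $n=1$ we will use $e^{\delta/2}\le(1-\delta/2)^{-1}\le8/7$.

**Step 1: Expand the past gradients at $x_k$.** For $0\le j\le k$ and $n=k-j$, we claim that
$$\nabla L(w_j)=\rho_kv+H(w_j-x_k)+r_j,\qquad\|r_j\|\le\kappa\rho_k\left(\eta\gamma n+\tfrac\theta2\right)^2e^{\delta n/2}. \tag{10}$$
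Join $x_k$ to $w_j$ by following the river back to $x_j$ and then the segment from $x_j$ to $w_j$. By (8) and Assumption 2.2(1), this path lies in $\mathcal U$. Its length satisfies
$$\ell\le(2\eta\gamma n+\theta)\,\bar\rho/\gamma,\qquad\text{where }\bar\rho:=\max_{[t_j,t_k]}\rho .$$
Parametrize the path by arclength as $c(s)$. The bound on $\nabla^3L$ gives
$$\|r_j\|=\left\|\int_0^\ell\big(\nabla^2L(c(s))-H\big)c'(s)\,ds\right\|\le\frac{\kappa\gamma^2\ell^2}{4g_{\max}}\le\kappa\left(\eta\gamma n+\tfrac\theta2\right)^2\frac{\bar\rho^{\,2}}{g_{\max}}.$$
Now (10) follows from $\bar\rho\le g_{\max}$ and $\bar\rho\le e^{\delta n/2}\rho_k$.

**Step 2: The flat direction determines $t_{k+1}$.** For $u\in[-\Delta_k,2\eta]$, define
$$\phi(u):=\frac{\langle v,\,x_k-x(t_k+u)\rangle}{\rho_k},\qquad p:=\frac{\langle v,\,x_k-w_{k+1}\rangle}{\rho_k}.$$
The requirement $e_{k+1}\perp v$ is the equation $\phi(\Delta_{k+1})=p$. We estimate its two sides.

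Lemma 5.1(a), (c) and (9) give
$$|\phi'(u)-1|\le\tfrac87\left(\tfrac{\kappa^2}4+\kappa\gamma\eta+2\eta\gamma_{\rm flat}\right).$$
Since $\phi(0)=0$, $\kappa\gamma\le\gamma_{\rm flat}$ and $\kappa\le\theta/120$, we obtain
$$|\phi(u)-u|\le\zeta\eta,\qquad\text{where }\zeta:=7\eta\gamma_{\rm flat}+\tfrac12\kappa\theta. \tag{11}$$

Next, insert (10) with $j=k$ into (2) and take the inner product with $v$. This gives
$$p=-\beta\phi(-\Delta_k)+h+\frac{-(1+\beta-h\lambda)\langle v,e_k\rangle+\beta\langle v,e_{k-1}\rangle+h\langle v,r_k\rangle}{\rho_k}.$$
By (8), (9) and Lemma 5.1(a),
$$|\langle v,e_k\rangle|=|\langle v_k-v_{k-1},e_k\rangle|\le\kappa\theta\eta\rho_k,$$
$$|\langle v,e_{k-1}\rangle|=|\langle v_k-v_{k-2},e_{k-1}\rangle|\le\tfrac{16}7\kappa\theta\eta\rho_k.$$
Moreover, $|1+\beta-h\lambda|\le3$ and $h\|r_k\|\le\frac14\kappa\theta\eta\rho_k$. The fraction in the formula for $p$ is therefore at most $6\kappa\theta\eta$ in absolute value. By (4), $\xi h=(2\zeta+6\kappa\theta)\eta$, so (11) yields
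$$|p-\beta\Delta_k-h|\le\zeta\eta+6\kappa\theta\eta=\xi h-\zeta\eta. \tag{12}$$

Since $\xi\le1$ and $0\le\Delta_k\le2\eta$, it follows that
$$\phi(0)=0\le p\le2\beta\eta+2h-\zeta\eta=2\eta-\zeta\eta\le\phi(2\eta).$$
The intermediate value theorem provides $\Delta_{k+1}\in[0,2\eta]$ with $\phi(\Delta_{k+1})=p$. Set $t_{k+1}:=t_k+\Delta_{k+1}$. The first two parts of (8) now hold for $j=k+1$, and (11) and (12) give
$$|\Delta_{k+1}-\beta\Delta_k-h|\le\xi h. \tag{13}$$

**Step 3: The sharp directions bound $e_{k+1}$.** Let $y_j:=Q(w_j-x_k)$ for $j\le k+1$. This is a bounded sequence in $v^\perp$, where $H$ has spectrum in $[\gamma,\gamma_{\max}]$.

For $0\le j\le k$, applying $Q$ to (2) and (10) gives (5) with $f_j=Qr_j$. For $j<0$ we have $y_{j+1}=y_j=y_{j-1}=y_0$, so (5) holds with
$$f_j=-Hy_0=Qr_0-\rho_0Qv_0 .$$
The last equality is (10) at $j=0$, together with $\nabla L(w_0)=\rho_0v_0$.

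We claim that, for all $n\ge0$,
$$\|f_{k-n}\|\le\kappa\rho_k(1+\eta\gamma n)^2e^{\delta n/2}.$$
For $n\le k$ this follows from (10). For $n>k$, use $\|Qv_0\|\le\|v_0-v\|\le\kappa\eta\gamma k$ together with (9) and (10). They give
$$\|f_{k-n}\|\le\kappa\rho_k\left[\left(\eta\gamma k+\tfrac12\right)^2+\eta\gamma k\right]e^{\delta k/2}\le\kappa\rho_k(1+\eta\gamma k)^2e^{\delta k/2},$$
which proves the claim.

Now apply Lemma 5.2. Since $1+\eta\gamma n\le R(1+\delta n)$ and $(1-\delta)e^{\delta/2}\le1-\delta/2$,
$$\|y_{k+1}\|\le4\eta\kappa\rho_kR^2\sum_{n\ge0}(1+2\delta n+\delta^2n^2)\left(1-\tfrac\delta2\right)^n\le4\eta\kappa\rho_kR^2\cdot\frac{2+8+16}\delta=\frac{104\,\kappa R^3\rho_k}\gamma .$$

Because $e_{k+1}\perp v$, we have $e_{k+1}=y_{k+1}-Q(x_{k+1}-x_k)$. Integrate Lemma 5.1(b) over $[t_k,t_{k+1}]$, and use (9) and $\eta\gamma=R\delta\le R/4$, to get
$$\|Q(x_{k+1}-x_k)\|\le\kappa\eta(1+\eta\gamma)\cdot\tfrac87\rho_{k+1}\le\frac87\cdot\frac{\kappa R^3\rho_{k+1}}\gamma .$$
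Since also $\rho_k\le\frac87\rho_{k+1}$,
$$\|e_{k+1}\|\le\frac87\,(104+1)\,\frac{\kappa R^3\rho_{k+1}}\gamma=\frac{\theta\rho_{k+1}}\gamma .$$
This closes the induction.

**Step 4: Conclusion.** The first bound in (7) is part of (8). For the second, iterate (13) from $\Delta_0=0$. Since $h\sum_{i=0}^{k-1}\beta^i=(1-\beta^k)\eta$, we obtain
$$|\Delta_k-(1-\beta^k)\eta|\le\xi(1-\beta^k)\eta\le\xi\eta.\qquad\blacksquare$$

## Appendix B: Technical Lemmas

### B.1 Geometry of the River: Proof of Lemma 5.1

On $\mathcal M$, write $\nabla L=\rho v$ with $\rho=\|\nabla L\|$, and let $\tau$ be a unit tangent vector. Differentiating along $\tau$ gives
$$\nabla^2L\,\tau=(\partial_\tau\rho)\,v+\rho\,\partial_\tau v,\qquad\partial_\tau v\perp v,\qquad\|\partial_\tau v\|\le\frac{\kappa\gamma}{2g_{\max}}.$$
The component along $v$ reads $\partial_\tau\rho=\lambda_d\langle v,\tau\rangle$, so $|\partial_\tau\rho|\le\gamma_{\rm flat}$. Let $\alpha$ be the angle between $\tau$ and $v$. The component orthogonal to $v$ gives $\gamma\sin\alpha\le\rho\|\partial_\tau v\|$, so $\sin\alpha\le\kappa/2$.

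The flow has velocity $\dot x=-\rho\langle v,\tau\rangle\tau$, of norm at most $\rho\le g_{\max}$. The chain rule now proves (a). The same formula gives
$$\|\dot x+\rho v\|=\rho\sin\alpha\le\tfrac\kappa2\rho,\qquad|\langle v,\dot x\rangle+\rho|=\rho\sin^2\alpha\le\tfrac{\kappa^2}4\rho .$$
Replacing $v=v(t)$ by $v(s)$ changes each left side by at most $\rho(t)\|v(t)-v(s)\|$. This proves (c), and also (b) because $Q(s)v(s)=0$.

Finally, suppose that the maximal existence time $t^*$ is finite. The speed is bounded, so $x(t)$ has a limit $x^*$ as $t\uparrow t^*$, and $x^*\in\mathcal U$ by Assumption 2.2(1). By (a), $\|\nabla L(x^*)\|\ge\rho(0)e^{-\gamma_{\rm flat}t^*}>0$, and by continuity this gradient aligns with the flat direction. Assumption 2.2(4) gives $x^*\in\mathcal M$. The flow then extends beyond $t^*$, a contradiction. $\blacksquare$

### B.2 The Frozen Recursion: Proof of Lemma 5.2

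Let $A:=(1+\beta)I-hH$, and define
$$K_{-1}=0,\qquad K_0=I,\qquad K_{n+1}=K_nA-\beta K_{n-1}.$$
Substituting (5) repeatedly gives, for every $N\ge0$,
$$y_{k+1}=K_Ny_{k+1-N}-\beta K_{N-1}y_{k-N}-h\sum_{n=0}^{N-1}K_nf_{k-n}.$$
Put $q:=1-\delta$. It suffices to prove $\|K_n\|\le4q^n/(1-\beta)$, since the lemma then follows by letting $N\to\infty$.

By the definition of $\delta$, every eigenvalue $a$ of $A$ satisfies
$$|a|\le1+\beta-(1-\beta)\delta\le q+\beta/q .$$
Also, $\sqrt\beta\le(1+\beta)/2$ and $\delta\le(1-\beta)/4$ give $q-\sqrt\beta\ge(1-\beta)/4$.

Let $z_1,z_2$ be the roots of $z^2-az+\beta$, with $|z_2|\le|z_1|$. Their product is $\beta$, so $|z_2|\le\sqrt\beta$. If $|z_1|>q$, the roots are real, because non-real roots have modulus $\sqrt\beta<q$. As $z+\beta/z$ increases for $z>\sqrt\beta$, we would get $|a|=|z_1|+\beta/|z_1|>q+\beta/q$, which is impossible. Hence $|z_1|\le q$.

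On the eigenspace of $a$, the symmetric operator $K_n$ acts as the scalar $\sum_{i=0}^nz_1^{n-i}z_2^i$. Therefore
$$\|K_n\|\le q^n\sum_{i\ge0}\left(\frac{\sqrt\beta}q\right)^i=\frac{q^{n+1}}{q-\sqrt\beta}\le\frac{4q^n}{1-\beta}.\qquad\blacksquare$$
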